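# The Limit of Testing Correlation in Graphs with Bounded Degree Motifs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how weak a correlation $\rho$ between two unlabeled Erdős–Rényi graphs $\mathcal G(n,p)$ can be detected by counting motifs of maximum degree $d$. We allow motifs of any size and arbitrary real weights on the products of their centered counts. Success means strong separation: the gap between the two means dominates both standard deviations. For constants $d\ge3$ and $\delta>0$ and for $n^{-1/2-1/d+\delta}\le p\le1/2$, there is a sharp threshold at
$$\rho^2=\frac{(d!)^{2/d}}{d}\Big(\frac en\Big)^{1-2/d}.$$
It is attained, inefficiently, by a signed combination of counts of almost spanning regular motifs. The signs are needed: for $p=n^{-o(1)}$, nonnegative weights stop at $\rho=n^{-(d-2)/(3d-2)+o(1)}$. When $p\ge n^{-2/d}$ and $\rho\to0$ above the threshold, we also find the required number of edges per motif, with its leading constant. For $d=3$ it is $(2e+o(1))\rho^{-6}$.

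## 1 Introduction

Two networks may describe the same objects even though no correspondence between their vertices is known. Deciding whether this is so is a basic step in de-anonymization [NS08] and in the comparison of protein interaction networks [SXB08].

The standard formulation [BCL+19] is a test between two laws for graphs $G_1,G_2$ on $[n]$. Under the null law $\mathcal P_0$ they are independent copies of $\mathcal G(n,p)$. The alternative law $\mathcal P_1$ is the following.

**Definition 1** (Correlated Erdős–Rényi graphs). Let $0<p\le1/2$ and $0<\rho\le1$, and let $\pi$ be a uniform permutation of $[n]$. Given $\pi$, the pairs $(\mathbf 1\{e\in G_1\},\mathbf 1\{\pi(e)\in G_2\})$ are independent over $e\in\binom{[n]}2$. Each has Bernoulli$(p)$ marginals and correlation $\rho$.

Huang and Yang [HY25] showed that motifs of bounded degree detect every constant correlation when the average degree is polynomial. For $p\ge n^{-2/d}$, their test uses motifs of maximum degree $d$ with $C(d)\rho^{-2d/(d-2)}$ edges. Their analysis has three restrictions:

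- The motifs have $o(\log n/\log\log n)$ edges, so $1/\rho$ is at most polylogarithmic.
- Every nonempty subgraph of a motif must have polynomially many copies in expectation.
- The weights are positive.

In this paper we remove all three restrictions and find where the method ends. We measure a statistic $\mathcal T$ by
$$\mathrm{SNR}(\mathcal T)=\frac{|\mathbb E_{\mathcal P_1}\mathcal T-\mathbb E_{\mathcal P_0}\mathcal T|}{\sqrt{\max\{\mathrm{Var}_{\mathcal P_0}\mathcal T,\ \mathrm{Var}_{\mathcal P_1}\mathcal T\}}}.$$

**Definition 2.** A sequence of statistics *strongly separates* if $\mathrm{SNR}\to\infty$ [BEH+22]. It *fails* if $\mathrm{SNR}\to0$.

Strong separation gives a test whose Type I and Type II errors vanish. Failure excludes every guarantee obtained from Chebyshev's inequality, including the error level $0.05$ used in [HY25]. Our lower bounds concern this criterion, as is usual for low-degree polynomials. They do not bound the error of arbitrary nonlinear tests based on the counts.

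### 1.1 Main Results

A *motif* is a nonempty unlabeled graph without isolated vertices. It need not be connected. Let $\bar G$ have edge weights $\mathbf 1\{e\in G\}-p$. Let $\mathsf{inj}(\mathsf M,\bar G)$ be the sum, over all injections $V(\mathsf M)\to[n]$, of the product of the weights of the image edges. The statistics of [HY25] have the form
$$\mathcal T=\sum_{\mathsf M\in\mathcal M}\omega_{\mathsf M}\,\mathsf{inj}(\mathsf M,\bar G_1)\,\mathsf{inj}(\mathsf M,\bar G_2).\tag{1}$$
We call a nonzero statistic (1) *$d$-bounded* if all its motifs have maximum degree at most $d$. The weights are arbitrary real numbers. Define
$$\rho_d(N)=\frac{(d!)^{1/d}}{\sqrt d}\Big(\frac eN\Big)^{1/2-1/d}.$$

**Theorem 1.** *Fix $d\ge3$ and $\epsilon,\delta\in(0,1)$.*

1. *If $\rho\le(1-\epsilon)\rho_d(n)$, then every $d$-bounded statistic fails.*
2. *If $\rho\ge(1+\epsilon)\rho_d(n)$ and $np\rho\ge n^\delta$, then some $d$-bounded statistic strongly separates.*

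The threshold is therefore sharp whenever $p\ge n^{-1/2-1/d+\Omega(1)}$. For $d=3$ it equals $(4e/(3n))^{1/6}$. This range includes densities far below $n^{-2/d}$, where each individual motif in our statistic is absent from $G_1$ with high probability.

Theorem 1 is the case $N=n$ of a result for all motif sizes.

**Theorem 2.** *Fix $d\ge3$ and $\epsilon,\delta\in(0,1)$. Let $N\le n$ with $N\to\infty$, and consider $d$-bounded statistics whose motifs have at most $dN/2$ edges.*

1. *If $\rho\le(1-\epsilon)\rho_d(N)$, then all of them fail.*
2. *If $\rho\ge(1+\epsilon)\rho_d(N)$ and*
$$p\rho\,N^{1-2/d}n^{2/d}\ge N^\delta,\tag{2}$$
*then one of them strongly separates. It can be computed with $n^{O(N)}$ arithmetic operations.*

If $p\ge n^{-2/d}$, then (2) with $\delta=1/7$ follows from the condition on $\rho$. Suppose also that $\rho\to0$ and $\rho\ge(1+\epsilon)\rho_d(n)$. Then the number of edges that is necessary and sufficient is
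$$(1+o(1))\,\frac e2\,\big((d-1)!\big)^{2/(d-2)}\,\rho^{-2d/(d-2)}.$$
So the exponent in [HY25, Theorem 3] is optimal for each $d$, and it persists until the motifs fill the graph.

The last part of this range cannot be reached with positive weights.

**Theorem 3.** *Fix $d\ge3$ and $b>0$. Let $p=n^{-o(1)}$ and $\rho=n^{-b}$. If $b<\frac{d-2}{3d-2}$, then some $d$-bounded statistic with nonnegative weights strongly separates. If $b>\frac{d-2}{3d-2}$, then all such statistics fail.*

For $d=3$ and $p=1/2$, the limiting order of $\rho$ is thus about $n^{-1/7}$ for nonnegative weights and $n^{-1/6}$ for arbitrary weights. For unrestricted tests it is $\sqrt{\log n/n}$ [WXY23].

**Corollary 1.** *Fix $d\ge3$, $0<a<1$ and $b>0$. Let $p=n^{-a}$ and $\rho=n^{-b}$. Strong separation by a $d$-bounded statistic is possible if $b<\min\{\frac12-\frac1d,\,1-a\}$, and impossible if $b>\min\{\frac12-\frac1d,\,1-a\}$.*

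The information-theoretic exponent is $\min\{\frac12,1-a\}$ [WXY23, DD23]. Motifs of maximum degree $d$ attain it exactly when $a\ge\frac12+\frac1d$. In dense graphs, reaching the information-theoretic order requires maximum degree $\Omega(\log n)$; see Theorem 4.

### 1.2 Test Statistics

The lower bounds follow from an enumeration of motifs. Most of the work goes into the matching construction.

Let $F_v$ be the statistic (1) over well-behaved $d$-regular motifs with $v$ vertices, with weights proportional to those of [HY25]. Its null variance is small above the threshold. The difficulty is its variance under $\mathcal P_1$. Informally, $F_v$ behaves like the $(dv/2)$-th power of the empirical correlation along $\pi$. In a dense graph that correlation has relative fluctuations of order $1/(n\rho)$, so $F_v$ stops concentrating once $v\gg n\rho$. We cannot condition on the empirical correlation, because $\pi$ is hidden.

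We cancel the fluctuations by varying the motif size. When $F_v$ is expanded around $\pi$, each low-order coefficient is very close to a rational function of $v$, and the harmful coefficients grow with $v$. We choose numbers $\alpha_v$, supported on sizes close to $N$, such that
$$\mathcal T=\sum_v\alpha_vF_v\tag{3}$$
retains only the constant term of each of these rational functions at infinity. We have $\sum_v|\alpha_v|=e^{o(N)}$, so the cancellation does not change the constant in the threshold.

### 1.3 Related Work

*Motif counting and efficient algorithms.* Barak et al. [BCL+19] first used superexponentially large families of balanced graphs for this problem. Mao, Wu, Xu and Yu [MWXY24] introduced the centered statistic (1) for trees. Huang and Yang [HY25] is the closest earlier work. Ding and Li [DL23] handle constant correlation by an iterative matching algorithm. None of these guarantees covers polynomially small $\rho$.

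*Low-degree bounds.* Identity (4) below is from [MWXY24]. Their count of all graphs with $k$ edges rules out polynomial degree $o(\rho^{-2})$. Ding, Du and Li [DDL25] prove stronger bounds when $p=n^{-1+o(1)}$. These arguments do not use the maximum degree. Buckser and Wein [BW27] stress that a large signal relative to the null variance does not imply strong separation, and they construct separating polynomials for several other models.

*Information-theoretic analysis.* The thresholds for unrestricted tests are due to Wu, Xu and Yu [WXY23] and to Ding and Du [DD23].

*Random regular graphs.* We use the configuration model [Bol80]. We adapt classical arguments for expansion [Bol88] and for asymmetry and unlabeled enumeration [Bol82, MW84, KSV02]. Our use of containment probabilities follows the literature on spread measures [FKNP21, KNP21]. Janson [Jan94] showed how the number of edges drives the fluctuations of spanning subgraph counts, which is the analogue of the obstruction in Theorem 3. The combination (3) is in the spirit of Richardson extrapolation.

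### 1.4 Notation and Paper Organization

We identify a graph $H$ on $[n]$ with its edge set. We write $|H|$ or $\mathsf e(H)$ for its number of edges, $V(H)$ for the vertices it covers, and $\mathsf{aut}(H)$ for its number of automorphisms. The set of edges of $H$ that meet a vertex set $U$ is $H_U$. A leaf is a vertex of degree one. We write $(x)_m$ for the falling factorial and $x_+=\max\{x,0\}$.

Let $A_e$ and $B_e$ be the edge indicators of $G_1$ and $G_2$, standardized to mean zero and variance one. Let $Y_e=A_eB_e/\rho-1$. We write $A_H=\prod_{e\in H}A_e$, and similarly $B_H$ and $Y_H$. Positive constants $C,c$ may change from line to line and depend only on $d,\epsilon,\delta$.

Section 2 proves the lower bounds. Section 3 gives the construction, and Section 4 treats nonnegative weights. Section 5 lists open questions. The appendices contain the proofs of the technical statements.

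## 2 Lower Bounds for General Motif Counting Statistics

### 2.1 Reduction to the Signal Score

Let $\mathcal C_{\mathsf M}$ be the set of copies of $\mathsf M$ in the complete graph on $[n]$. Motifs with more than $n$ vertices contribute nothing, so (1) can be written as
$$\mathcal T=\sum_{\mathsf M}\frac{t_{\mathsf M}}{|\mathcal C_{\mathsf M}|}\sum_{H,H'\in\mathcal C_{\mathsf M}}A_HB_{H'},$$
where $t_{\mathsf M}$ is a positive multiple of $\omega_{\mathsf M}$. The products $A_HB_{H'}$ are orthonormal under $\mathcal P_0$, and their means under $\mathcal P_1$ are $\rho^{|H|}\,\mathbb P(\pi H=H')$. Hence
$$\mathbb E_{\mathcal P_0}\mathcal T=0,\qquad \mathrm{Var}_{\mathcal P_0}\mathcal T=\sum_{\mathsf M}t_{\mathsf M}^2,\qquad \mathbb E_{\mathcal P_1}\mathcal T=\sum_{\mathsf M}t_{\mathsf M}\rho^{\mathsf e(\mathsf M)}.\tag{4}$$
By the Cauchy–Schwarz inequality,
$$\mathrm{SNR}(\mathcal T)^2\le\frac{(\mathbb E_{\mathcal P_1}\mathcal T)^2}{\mathrm{Var}_{\mathcal P_0}\mathcal T}\le\sum_{\mathsf M\in\mathcal M}\rho^{2\mathsf e(\mathsf M)}.\tag{5}$$
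The last sum is called the signal score in [HY25].

**Remark 1.** The same computation bounds $\mathrm{SNR}^2$ by the signal score for every statistic $\sum_HA_Hf_H(G_2)$. Here $H$ is empty or a copy of a motif in $\mathcal M$, and the functions $f_H$ are arbitrary. The lower bounds of this section therefore need the degree restriction in only one of the two graphs.

### 2.2 Enumeration of Bounded Degree Motifs

**Lemma 1.**

(a) *For fixed $d\ge3$, the number of motifs with $k$ edges and maximum degree at most $d$ is at most $e^{o(k)}\rho_d(2k/d)^{-2k}$.*

(b) *For $3\le d\le\log n$, the number of such motifs with at most $n$ vertices is at most $(C_0n^{1-2/d}/d)^k$, where $C_0$ is an absolute constant.*

The proof is in Appendix B.1.

*Proof of Theorem 2, part 1.* The function $\rho_d$ is decreasing. So for $k\le dN/2$, the motifs with $k$ edges contribute at most $e^{o(k)}(1-\epsilon)^{2k}$ to the signal score. This bound is summable and does not depend on $n$. Since $\rho\to0$, the contribution of each fixed $k$ tends to zero. By dominated convergence the signal score tends to zero, and (5) applies. ∎

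**Theorem 4.** *If $3\le d\le\log n$ and $\rho^2\le d\,n^{2/d-1}/(2C_0)$, then every $d$-bounded statistic fails. In particular, this holds if $d=o(\log n)$ and $\rho^2=O(\log n/n)$.*

*Proof.* Repeat the preceding argument with the bound $2^{-k}$ from Lemma 1(b). For the last assertion, put $x=(\log n)/d\to\infty$ and note that $dn^{2/d}/\log n=e^{2x}/x\to\infty$. ∎

## 3 Regular Motifs: Construction and Detection Guarantees

Throughout this section we assume the hypotheses of Theorem 2, part 2, and take $N$ large. We may assume $\delta\le2/d$. Set
$$\beta=\frac{\delta}{4d+2},\quad g=\Big\lceil\frac{160d}\beta\Big\rceil,\quad L=\lceil N^{1-\beta/2}\rceil,\quad L_1=N^{1-\beta/4},\quad \kappa=N^{1-2/d}n^{2/d}.$$
Let $\mathcal V$ be the set of even integers in $[(1-\epsilon/4)N,N]$, and let $v_*=\min\mathcal V$. For $v\in\mathcal V$ we write $k=dv/2$.

We also fix three constants $\eta_0>\eta>\gamma>0$, in this order. Each is sufficiently small in terms of $d$, $\epsilon$ and the preceding ones.

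### 3.1 Construction of the Motif Family

Call a graph with $u$ vertices and $j$ edges *dense* if $u<(1-\frac1{4d})j$.

**Definition 3.** A $d$-regular graph $H$ with $v\in\mathcal V$ vertices is *good* if it has no cycle of length at most $g$ and satisfies the following conditions.

- **(G1)** It has no dense subgraph with more than $L_1$ and at most $\eta_0N$ edges.
- **(G2)** At least $\gamma N$ edges leave each vertex set of size between $\eta N$ and $v-\eta N$.
- **(G3)** Each permutation of $V(H)$ that moves at least $\eta_0N/(2d)$ vertices sends more than $d\eta N$ edges to non-edges.

We weight these graphs by the configuration model. For even $v\le n$, let $\mathbb P_v$ choose a uniform $v$-set $V\subseteq[n]$ and then a uniform perfect matching $\Gamma$ of the points $V\times[d]$. Let $H$ be the resulting multigraph on $V$. Loops and double edges count as cycles of length one and two.

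A given partial matching $\Gamma_0$ of $[n]\times[d]$, with $j$ pairs that touch $u$ vertices, satisfies
$$\mathbb P_v(\Gamma_0\subseteq\Gamma)=R_{u,j}(v),\qquad R_{u,j}(z)=\frac{(z)_u}{(n)_u\prod_{i=1}^j(dz-2i+1)}.\tag{6}$$
Each simple $d$-regular graph on $v$ vertices has probability $q_v=(d!)^vR_{v,k}(v)$. By Stirling's formula,
$$q_v\,(n)_v=\frac{(d!)^v\,v!}{(2k-1)!!}=e^{o(N)}\rho_d(v)^{2k}.\tag{7}$$

**Lemma 2.** *Let $v\in\mathcal V$.*

(a) *The probability that $H$ has no cycle of length at most $g$ but is not good is at most $Ce^{-L_1}$.*

(b) *A good graph has at most $C^jN^{4j/g}$ automorphisms whose moved vertices meet at most $2j$ edges. It has $e^{o(N)}$ automorphisms in total.*

The proof is in Appendix B.2. Now define
$$F_v=q_v\,\rho^{-k}\sum_{H\text{ good},\ |V(H)|=v}\ \ \sum_{\sigma:V(H)\hookrightarrow[n]}A_HB_{\sigma H}.$$
This is the statistic (1) over good motifs on $v$ vertices, with the positive weights
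$$\omega_{\mathsf M}=\frac{q_v}{(\rho p(1-p))^k\,\mathsf{aut}(\mathsf M)}.$$
Its variances will be expressed through
$$\lambda=\frac{(1+\epsilon/8)^2(1+\rho)^2}{\rho^2},\qquad \theta=\frac9\epsilon\Big(\frac1{\rho^2}+\frac1{p\rho}\Big).$$
On $\mathcal V$ we have $\rho_d(v)\le(1+\epsilon/4)\rho_d(N)=o(1)$. The two hypotheses of the theorem therefore give
$$\lambda\rho_d(v)^2\le1-\frac\epsilon4,\qquad \frac\lambda\kappa\le Cn^{-2/d},\qquad \frac\lambda\kappa\le\frac\theta\kappa\le CN^{-\delta}.\tag{8}$$

### 3.2 Type I Error Control

**Proposition 1.** *For $v\in\mathcal V$, we have $\mathbb E_{\mathcal P_0}F_v^2\le e^{-cN}$.*

*Proof.* By orthonormality,
$$\mathbb E_{\mathcal P_0}F_v^2=q_v^2\rho^{-2k}\sum_{H\text{ good}}(n)_v\,\mathsf{aut}(H).$$
There are at most $1/q_v$ good graphs, and $\rho^{-2}\le\lambda$. By Lemma 2(b), (7) and (8), the right side is at most $e^{o(N)}(1-\epsilon/4)^k$. ∎

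### 3.3 Type II Error Control via Extrapolation in the Motif Size

The statistic does not change when $G_2$ is relabeled, so under $\mathcal P_1$ we take $\pi=\mathrm{id}$. With $S=H\setminus\sigma H$ and $S'=\sigma H\setminus H$,
$$\rho^{-k}A_HB_{\sigma H}=\sum_{K\subseteq H\cap\sigma H}\rho^{-|S|}A_SB_{S'}Y_K.$$
Let $U$ be the set of vertices moved by $\sigma$. The term indexed by $(\sigma,K)$ depends on $H$ only through $H_U\cup K$. We record this local information as follows.

**Definition 4.** A *pattern* is a triple $\xi=(J,\sigma,K)$ with these properties.

- $J$ is a graph on $[n]$ of maximum degree at most $d$, with no cycle of length at most $g$.
- $\sigma:V(J)\to[n]$ is injective, and every moved vertex has degree $d$ in $J$.
- $K\subseteq J\cap\sigma J$, and every edge of $J\setminus K$ meets a moved vertex.

The *order* of $\xi$ is $j=|J|$, and we write $u=|V(J)|$. Its *type* is $(S,S',K)$, where $S=J\setminus\sigma J$ and $S'=\sigma J\setminus J$. It *occurs* in $H$ if $J\subseteq H$ and $\sigma(V(J))\setminus V(J)$ is disjoint from $V(H)$.

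For good $H$, the pairs $(\sigma,K)$ above correspond bijectively to the patterns that occur in $H$. In one direction, restrict $\sigma$ to $J=H_U\cup K$. In the other, extend $\sigma$ by the identity. Therefore
$$F_v=\sum_\xi w_v(\xi)\chi_\xi,\qquad w_v(\xi)=\mathbb P_v(\xi\text{ occurs},\ H\text{ good}),\qquad \chi_\xi=\rho^{-|S|}A_SB_{S'}Y_K.$$
The empty pattern has $\chi_\emptyset=1$.

For a real function $f$ on patterns, define a norm by
$$\|f\|^2=\sum_{(S,S',K)}\lambda^{|S|}\theta^{|K|}\Big(\sum_{\xi\text{ of type }(S,S',K)}|f(\xi)|\Big)^2.$$
It is monotone in $|f|$. We claim that
$$\mathbb E_{\mathcal P_1}\Big(\sum_\xi f(\xi)\chi_\xi\Big)^2\le\|f\|^2.\tag{9}$$
Indeed, $\mathbb EA_e^2B_e^2=1+\rho(1-2p)^2/(p(1-p))$, so
$$\rho^{-2}-1\le\mathbb EY_e^2\le\rho^{-2}+(p\rho)^{-1}.\tag{10}$$
The inequality $(x+y)^2\le(1+\epsilon/8)x^2+(1+8/\epsilon)y^2$ now shows that the Gram matrix of $(1,A_e,B_e,Y_e)$ is at most $\mathrm{diag}(1,\rho\sqrt\lambda,\rho\sqrt\lambda,\theta)$ in the positive semidefinite order. Different pairs $e$ are independent, and tensor products preserve this order. Since $|S|=|S'|$, we obtain (9).

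Let $w_v^{(j)}$ be the restriction of $w_v$ to patterns of order $j$, and let $w_v^{\rm far}$ be its restriction to orders above $\eta_0N$. Put
$$\phi(\xi)=(j/N)^{(u-j)_+}.$$
The next three propositions are proved in Appendix A. The first shows that large fluctuations can only come from patterns of low order with more vertices than edges.

**Proposition 2.** *For $v\in\mathcal V$ and $1\le j\le\eta_0N$,*
$$\|\phi\,w_v^{(j)}\|\le N^{-cj}\qquad\text{and}\qquad\|w_v^{(j)}\|\le e^LN^{-cj}.$$
*The factor $e^L$ can be omitted if $j\ge L$, or if $N^{2+\delta}\theta\le n^2$.*

**Proposition 3.** *For $v\in\mathcal V$, we have $\|w_v^{\rm far}\|\le e^{-cN}$.*

The third proposition says that a signed combination of sizes produces the damping factor $\phi$. Let $\mu=\sum_{i=1}^g(d-1)^i/(2i)$.

**Proposition 4.** *There are real numbers $(\alpha_v)_{v\in\mathcal V}$ with $\sum_v|\alpha_v|\le C^L$ such that $f=\sum_v\alpha_vw_v$ satisfies $f(\emptyset)=e^{-\mu}+o(1)$ and*
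$$|f(\xi)|\le\big(C^j\phi(\xi)+N^{-cL}\big)\,w_{v_*}(\xi)$$
*for every pattern of order $1\le j\le L$.*

*Proof of Theorem 2, part 2.* Use these coefficients in (3). Then $\mathcal T$ is $d$-bounded, and its motifs have at most $dN/2$ edges. By Proposition 1 and $L=o(N)$,
$$\mathrm{Var}_{\mathcal P_0}\mathcal T\le C^{L}e^{-cN}\to0.$$
By (9) and Propositions 2–4,
$$\big\|\mathcal T-f(\emptyset)\big\|_{L^2(\mathcal P_1)}\le\sum_{j=1}^L\big(C^j+N^{-cL}e^L\big)N^{-cj}+C^L\Big(\sum_{j>L}N^{-cj}+e^{-cN}\Big)\to0.$$
So the two means are $0$ and $e^{-\mu}+o(1)$, and both variances vanish.

Goodness and the motif counts can be computed by exhaustive enumeration in $n^{O(N)}$ operations. The coefficients $\alpha_v$ are given explicitly in (14). ∎

*Proof of Corollary 1.* Theorem 1 covers all cases except $1-a<b\le\frac12-\frac1d$. In that case $b<a$. The two graphs arise by subsampling a parent graph of density $q=p/s$ with probability $s=p+\rho(1-p)$. We have $q=n^{-\Omega(1)}$, $s\to0$ and $nqs^2\to0$. Under these three conditions, the total variation distance between $\mathcal P_0$ and $\mathcal P_1$ tends to zero [WXY23, Section 5]. This excludes strong separation. ∎

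## 4 Restriction to Nonnegative Weights

*Proof of Theorem 3.* Suppose first that $b<\frac{d-2}{3d-2}$. Define $N$ by $\rho=2\rho_d(N)$, and take $\epsilon=1/2$. Then $N\asymp\rho^{-2d/(d-2)}=o(n)$ and $\theta\asymp\rho^{-2}$. For small $\delta$, both (2) and $N^{2+\delta}\theta\le n^2$ hold.

By (9) and Propositions 2 and 3, $F_v-w_v(\emptyset)\to0$ in $L^2(\mathcal P_1)$. By Lemma 2(a) and the Poisson limit stated in Appendix C, $w_v(\emptyset)\to e^{-\mu}$. Together with Proposition 1, this shows that the single statistic $F_v$ strongly separates.

Now suppose that $b>\frac{d-2}{3d-2}$ and that all $t_{\mathsf M}\ge0$. Define $N_0$ by $\rho_d(N_0)=2\rho$. Write $\mathbb E_{\mathcal P_1}\mathcal T=E'+E''$, where $E'$ is the contribution of motifs with at most $dN_0/2$ edges. Their signal score tends to zero by Section 2.2, so $E'=o(\sqrt{\mathrm{Var}_{\mathcal P_0}\mathcal T})$.

To bound $E''$, take $\pi=\mathrm{id}$, and let $Y=\sum_eY_e$ and $\vartheta=\mathbb EY_e^2$. Two distinct copies $H,H'$ of a motif differ in at least two pairs, so $\mathbb E[A_HB_{H'}Y]=0$. Also $\mathbb E[A_HB_HY]=|H|\rho^{|H|}\vartheta$. Since the weights are nonnegative,
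$$\mathrm{Cov}_{\mathcal P_1}(\mathcal T,Y)=\vartheta\sum_{\mathsf M}t_{\mathsf M}\,\mathsf e(\mathsf M)\rho^{\mathsf e(\mathsf M)}\ge\vartheta N_0E''.$$
We have $\mathrm{Var}\,Y\le n^2\vartheta$. The Cauchy–Schwarz inequality and (10) give
$$E''\le\frac{n}{N_0\sqrt\vartheta}\sqrt{\mathrm{Var}_{\mathcal P_1}\mathcal T}\le Cn\rho^{\frac{3d-2}{d-2}}\sqrt{\mathrm{Var}_{\mathcal P_1}\mathcal T}.$$
The factor $n\rho^{(3d-2)/(d-2)}$ tends to zero, so $\mathcal T$ fails. ∎

## 5 Discussions and Future Directions

We have found the correlation at which statistics of maximum degree $d$ stop separating the two hypotheses, and the motif size they need above that correlation. Several questions remain open.

- *Growing degree.* Theorem 4 shows that maximum degree of order $\log n$ is necessary at the information-theoretic scale in dense graphs. Our construction treats only fixed $d$, so we do not know whether this order suffices.
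- *Very sparse intersection graphs.* For $p\le n^{-1/2-1/d+o(1)}$ we do not obtain a sharp constant. It would be interesting to replace the condition $np\rho\ge n^\delta$ by $np\rho\ge C(d)$.
- *Other criteria.* We do not know whether a threshold test based on a $d$-bounded statistic can have small error below $\rho_d(n)$, even though its signal-to-noise ratio vanishes.

## Appendix A. Proof of Propositions

For a pattern of type $(S,S',K)$, put
$$W(\xi)=\lambda^{|S|}\theta^{|K|}\,\mathbb P_v(S\cup K\subseteq H).$$
Let $\varphi$ be a function on patterns with $0\le\varphi\le1$. Suppose that in each good graph, at most $m_*$ patterns of any one type in the support of $\varphi$ occur. Then
$$\|\varphi w_v\|^2\le m_*\sum_\xi\varphi(\xi)w_v(\xi)W(\xi).\tag{11}$$
To see this, bound one of the two copies of the inner sum in the norm by $m_*\mathbb P_v(S\cup K\subseteq H)$.

Two patterns of the same type that occur in $H$ have the same $K$ and the same image $\sigma H$. So they differ by an automorphism of $H$. If both have order $j$, the vertices moved by this automorphism meet at most $2j$ edges. By Lemma 2(b), we may take $m_*=C^jN^{4j/g}$ for patterns of order $j$, and $m_*=e^{o(N)}$ in general.

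### A.1 Proof of Proposition 2

**Step 1: patterns on one graph.** Let $\zeta=\min\{1,N^{1+\delta}\theta/n^2\}$, and fix $J$. We show that
$$\sum_{\xi=(J,\sigma,K)}W(\xi)\le C^jN^{j/g}\times\begin{cases}1&\text{if $J$ is dense,}\\ N^{-\beta j}\zeta^{(u-j)_+}&\text{otherwise.}\end{cases}\tag{12}$$

Fix the moved set $U$, the set $K$, and the set $P=\{e\in J:\sigma e\in J\}$. There are at most $16^j$ choices, and $|S|=j-|P|$.

Let $\ell'$ be the number of leaves of $J$, and let $\ell$ be the number of leaves adjacent to $U$. By Lemma 4, the edge at each of these $\ell$ leaves lies in $S$ and not in $P$. The edge at any other leaf lies in $K$. Hence every leaf of $J$ is a leaf of $S\cup K$, and
$$y:=\ell+2|K|\ge\ell'.$$

We count the maps $\sigma$ through the components of $(V(J),P)$. Once the image of one vertex in a component is known, each further vertex has at most $d$ possible images. There are three kinds of component.

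- A component containing a fixed vertex needs no initial choice.
- A component inside $U$ that contains a cycle is mapped into $V(J)$, so it has at most $2N$ initial choices. There are at most $j/g$ such components.
- A tree component inside $U$, possibly a single vertex, has at most $n$ initial choices. Let $s$ be the number of these.

So there are at most $C^jN^{j/g}n^s$ maps $\sigma$.

A tree with $m$ vertices inside $U$ carries $dm-2(m-1)\ge d$ half-edges of $J\setminus P$. The $\ell$ leaves carry $\ell$ more. Thus $2|S|\ge ds+\ell$, and (8) gives
$$n^s(\lambda/\kappa)^{|S|}\le C^j(\theta/\kappa)^{\ell/2}.$$
By Lemma 3(a),
$$W(\xi)\le C^j(\lambda/\kappa)^{|S|}(\theta/\kappa)^{|K|}(N/n)^{(1-1/d)\ell'}.$$
Also $(\theta/\kappa)(N/n)^{2-2/d}=\theta N/n^2\le C\zeta N^{-\delta}$. The sum of $W(\xi)$ over $\sigma$ is therefore at most
$$C^jN^{j/g}(\theta/\kappa)^{(y-\ell')/2}(\theta N/n^2)^{\ell'/2}\le C^jN^{j/g}N^{-\delta y/2}\zeta^{\ell'/2}.$$

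Finally, $2(j-u)=\sum_x(\deg_Jx-2)\ge|U|-\ell'$. This gives $\ell'/2\ge(u-j)_+$ and
$$j\le d|U|+|K|\le(d+\tfrac12)y+2d(j-u).$$
If $J$ is not dense, then $2d(j-u)\le j/2$. Hence $y\ge j/(2d+1)$ and $\delta y/2\ge\beta j$. This proves (12).

**Step 2: summing over graphs.** By Lemma 3(b), the expected number of subgraphs with parameters $(u,j)$ is at most $C^j(N/j)^{u-j}$. Dense subgraphs with $j>L_1$ are excluded by (G1). For dense subgraphs with $j\le L_1$, we have $(N/j)^{u-j}\le N^{-\beta j/(16d)}$. Since $u\le2j$, (11) and (12) give
$$\|w_v^{(j)}\|^2\le C^jN^{5j/g}\Big[N^{-\beta j}\max_{0\le i\le j}(\zeta N/j)^i+N^{-\beta j/(16d)}\Big].$$
The same bound holds for $\|\phi w_v^{(j)}\|^2$ with the maximum replaced by $1$. The maximum also equals $1$ if $N^{2+\delta}\theta\le n^2$, because then $\zeta\le1/N$.

In general the maximum is at most $(N/j)^j\le N^{\beta j/2}(L/j)^j$. Here $(L/j)^j\le e^L$ for all $j$, and $(L/j)^j\le1$ for $j\ge L$. Since $5/g\le\beta/(32d)$, all the assertions follow. ∎

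### A.2 Proof of Proposition 3

By (11), it suffices to fix a good graph $H$ and to show that $\sum W\le e^{-cN}$, where the sum is over the pairs $(\sigma,K)$ of order above $\eta_0N$.

Let $P=\{e\in H:\sigma e\in H\}$. Let $X$ be the set of vertices of $H$ not covered by $P$. Put
$$m=v-|X|,\qquad D=\sum_{x\in V(P)}(d-\deg_Px).$$
Then
$$2|P|=dm-D,\qquad 2|S|=d|X|+D.$$

Call a component of $P$ *closed* if it contributes at most $d$ to $D$. A tree on $m'\ge2$ vertices contributes $(d-2)m'+2>d$. So a closed component contains a cycle, has $m'>g$ vertices and has at least $d(m'-1)/2$ edges. It is therefore dense.

At most $k/L_1$ closed components have more than $L_1$ edges. The other closed components have at most $L_1$ edges in total, since otherwise a union of some of them would violate (G1). Hence $P$ has at most $D/(d+1)+o(N/\log N)$ components. Each is mapped into $H$, so the number of maps $\sigma$ with a given $P$ is at most
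$$e^{o(N)}\,n^{D/(d+1)}\,d^m\,(n-m)_{v-m}.\tag{13}$$

**Case 1: $D\ge\gamma N$ or $|K|\ge\gamma N$.** By Lemma 3(a) and (8),
$$W\le C^Nn^{-|X|-D/d}N^{-\delta|K|}.$$
Multiply by (13) and use $(n-m)_{v-m}\le n^{|X|}$. Each choice of $(P,K)$ contributes at most $C^Nn^{-D/(d^2+d)}N^{-\delta|K|}$. There are at most $4^k$ choices, so the total is at most $e^{-N}$.

**Case 2: $D<\gamma N$ and $|K|<\gamma N$.** At most $D$ edges leave $X$. By (G2), either $|X|<\eta N$ or $m<\eta N$.

Suppose that $|X|<\eta N$. Then $|S|\le d\eta N$. Since the order exceeds $\eta_0N$, the map $\sigma$ moves at least $(\eta_0-\gamma)N/d$ vertices. Extend its restriction to $V(P)$ to a permutation of $V(H)$. This permutation moves at least $(\eta_0-\gamma)N/d-\eta N\ge\eta_0N/(2d)$ vertices, and it sends at most $|S|$ edges to non-edges. This contradicts (G3).

Thus $m<\eta N$ and $|P|\le d\eta N$. Put $\lambda_1=(1-\epsilon/4)\rho_d(v)^{-2}$. Then $\lambda\le\lambda_1$, $\kappa/\lambda_1\le Cn^{2/d}$ and $\theta\le\kappa$. By Lemma 3(c),
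$$W\le\lambda_1^{k-|P|}\theta^{|K|}q_v(C\kappa)^{|P|-|K|}\le q_v\lambda_1^k\,C^{|P|}\,n^{m-D/d}.$$
Each $\sigma$ admits at most $2^{|P|}$ sets $K$. We also have $m\le2|P|$ and $(n-m)_{v-m}\le(n)_v(e/n)^m$. By (13) and (7), this case contributes at most
$$e^{o(N)}q_v(n)_v\lambda_1^k\sum_{i\le d\eta N}\binom kiC^i\le(1-\epsilon/4)^k\exp\big(C\eta\log(1/\eta)N+o(N)\big).$$
The constants $C$ in this case depend only on $d$. For $\eta$ sufficiently small, the bound is $e^{-cN}$. ∎

### A.3 Proof of Proposition 4

**Step 1: the coefficients.** For a rational function $R$, let $\mathrm{CT}(R)$ be the constant term of its Laurent expansion at infinity. It equals the mean of $R$ over any circle about $0$ that encloses all its poles.

Let $L'=(g+1)L$ and $\Delta(z)=\prod_{i=1}^{L'}(dz-2i+1)$. Choose $3L'+1$ equally spaced nodes in $\mathcal V$, with spacing $h\ge cN/L$. Let $\Lambda_v$ be the Lagrange basis polynomial of the node $v$. Set
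$$\alpha_v=\mathrm{CT}\Big(\frac{\Delta(v)\Lambda_v(z)}{\Delta(z)}\Big)\tag{14}$$
at the nodes, and $\alpha_v=0$ elsewhere. By Lagrange interpolation,
$$\sum_v\alpha_vR(v)=\mathrm{CT}(R)\quad\text{whenever $\Delta R$ is a polynomial of degree at most $3L'$.}\tag{15}$$
On the circle $|z|=N$ we have $|\Delta(v)/\Delta(z)|\le1$. For the $i$-th node, $0\le i\le 3L'$, we also have
$$|\Lambda_v(z)|\le\frac{(2N)^{3L'}}{h^{3L'}\,i!\,(3L'-i)!}\le\frac{(4N/h)^{3L'}}{(3L')!}\le C^L.$$
Hence $\sum_v|\alpha_v|\le C^L$.

**Step 2: approximation by rational functions.** Fix a pattern of order $0\le j\le L$. Put $I=n^{-u}N^{u-j}$ and $t=|\sigma(V(J))\setminus V(J)|\le j$. By symmetry among the vertices outside $V(J)$,
$$w_v(\xi)=\psi(v)\,\mathbb P_v(J\subseteq H,\ H\text{ good}),\qquad\psi(z)=\frac{(n-z)_t}{(n-u)_t}.$$
We have $|\psi(z)|\le C^j$ for $|z|\le N$.

Let $Z$ be the number of cycles of length at most $g$ in $\Gamma$. The isomorphism type of $H$ is independent of $V$. So by Lemma 2(a), replacing "$H$ good" by "$Z=0$" changes the last probability by at most
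$$Ce^{-L_1}(N/n)^u=Ce^{-L_1}N^jI\le N^{-L}I.$$

Let $\Gamma_0$ range over the partial matchings that project bijectively onto $J$. There are between $1$ and $d^{2j}$ of them. When $Z=0$, at most one of them lies in $\Gamma$. Define
$$\Psi_m(v)=\sum_{\Gamma_0}\mathbb E_v\Big[\mathbf 1\{\Gamma_0\subseteq\Gamma\}\binom Zm\Big].$$
Expand $\binom Zm$ over sets of $m$ potential cycles and apply (6). This shows that $\Psi_m$ is a linear combination of functions $R_{u',j'}$ with $j'\le j+gm$ and $u'\le2j'$. The coefficients are nonnegative and do not depend on $v$.

By Lemma 5(a), for every positive even $r$ with $4(j+gm)\le r\le N$,
$$\Psi_m(r)\le C^{j+m}m^{-cm}\,n^{-u}r^{u-j},\tag{16}$$
where $0^0=1$. Bonferroni's inequalities and (16) with $m=L$ give
$$w_v(\xi)=\sum_{m<L}(-1)^m\psi(v)\Psi_m(v)+O(N^{-cL}I).$$
For $m<L$, the function $\Delta\psi\Psi_m$ is a polynomial of degree at most $t+2L'\le3L'$. So (15) applies. The factor $\sum_v|\alpha_v|\le C^L$ is absorbed by the error term, and we obtain
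$$f(\xi)=\sum_{m<L}(-1)^m\,\mathrm{CT}(\psi\Psi_m)+O(N^{-cL}I).\tag{17}$$

**Step 3: nonempty patterns.** If $|z|=r\ge4j'$, then $|R_{u',j'}(z)|\le9^{j'}R_{u',j'}(r)$, and the circle encloses all poles of $R_{u',j'}$. Since the coefficients in $\Psi_m$ are nonnegative,
$$|\mathrm{CT}(\psi\Psi_m)|\le C^{j+m}\Psi_m(r)$$
for every $r$ allowed in (16).

If $u\le j$, take $r=v_*$. If $u>j$, take $r=4(j+gm)$, and note that $(1+gm/j)^{u-j}\le e^{gm}$ because $u-j\le j$. In both cases,
$$|\mathrm{CT}(\psi\Psi_m)|\le C^{j+m}m^{-cm}\phi(\xi)I.$$
Summing over $m$ in (17) gives $|f(\xi)|\le(C^j\phi(\xi)+N^{-cL})I$.

It remains to compare $I$ with $w_{v_*}(\xi)$. We have $R_{u,j}(v_*)\ge C^{-j}I$. Since $n-v_*\ge\epsilon n/4-2$, we also have $\psi(v_*)\ge C^{-j}$. Lemma 5(b) and Step 2 then give $w_{v_*}(\xi)\ge C^{-j}I$. The asserted bound follows after decreasing $c$.

**Step 4: the empty pattern.** Here $\psi=1$, and $\Psi_m(v)=\mathbb E_v\binom Zm$ is a rational function that does not depend on $n$. By the Poisson limit stated in Appendix C, it tends to $\mu^m/m!$ as $v\to\infty$. Thus $\mathrm{CT}(\Psi_m)=\mu^m/m!$, and (17) gives $f(\emptyset)=e^{-\mu}+o(1)$. ∎

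## Appendix B. Proof of Lemmas

Both proofs use the following facts about a permutation $\sigma$. Let $\ell(x)$ be the length of the cycle through $x$. Call a pair $xy$ *antipodal* if some power of $\sigma$ exchanges $x$ and $y$.

- Each vertex lies in at most one antipodal pair.
- The orbit of any other pair $xy$ has length $\mathrm{lcm}(\ell(x),\ell(y))$. The reciprocal of this length is at most $\frac1{2\ell(x)}+\frac1{2\ell(y)}$.
- Consequently, if $\sigma$ has $\nu$ cycles, a graph of maximum degree at most $d$ contains at most $d\nu/2$ full orbits of non-antipodal pairs.
- At most $2^ss^{s-\nu}$ permutations of $s$ points have exactly $\nu$ cycles.

### B.1 Proof of Lemma 1

By Burnside's lemma, the number of motifs with $v$ vertices equals $1/v!$ times the number of pairs $(H,\sigma)$. Here $H$ is a labeled graph on $[v]$ of the required kind, and $\sigma$ is an automorphism of $H$. Put $v_0=2k/d$, so that $v_0\le v\le2k$.

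**(a)** Let $X$ be the set of vertices that are moved by $\sigma$ or have degree less than $d$, and let $s=|X|$. The set $X$ is $\sigma$-invariant. Suppose that $\sigma$ has $\nu$ cycles on $X$, that $j$ edges meet $X$, and that the non-antipodal edges among them form $h$ orbits. Then
$$s-\nu=\sum_{x\in X}\Big(1-\frac1{\ell(x)}\Big),\qquad j-h\ge\sum_{x\in X}\frac{\deg x}2\Big(1-\frac1{\ell(x)}\Big),\qquad v-v_0=\sum_{x\in X}\Big(1-\frac{\deg x}d\Big).$$
Therefore
$$(j-h)+(v-v_0)-(s-\nu)\ge\sum_{x\in X}\Big[\Big(\frac{\deg x}2-1\Big)\Big(1-\frac1{\ell(x)}\Big)+1-\frac{\deg x}d\Big]\ge\frac s{2d}.\tag{18}$$
Indeed, the bracket is at least $\frac12-\frac1d$ for degree $1$, and at least $\frac1d$ for degrees $2,\dots,d-1$. For degree $d$ it is at least $\frac14$, because then $\ell(x)\ge2$.

Fix $(v,s,\nu,j,h)$. The number of choices for $X$, for $\sigma$ and for the edges meeting $X$ is at most
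$$\binom vs\,2^ss^{s-\nu}\,2^s\binom{sv}h\le\binom vs(4e)^sv^{s-\nu+h}.$$
The other $k-j$ edges form a graph on $[v]\setminus X$ with prescribed degrees, and all but at most $ds$ of these degrees equal $d$. Counting pairings, the number of such graphs is at most
$$\frac{(2(k-j)-1)!!}{(d!)^{v-s-ds}}\le\frac{2(2k/e)^{k-j}}{(d!)^{v-s-ds}}.$$

Multiply these two bounds and divide by $v!\ge(v_0/e)^v$. We have $h\le j\le ds$, $v-v_0\le s$ and
$$\rho_d(v_0)^{-2k}=\frac{(2k/e)^k}{(d!)^{v_0}(v_0/e)^{v_0}}.$$
With (18), the result is at most
$$2\binom{2k}s\big(Ck^{-1/(2d)}\big)^s\rho_d(v_0)^{-2k}.$$
Sum over $s$ and over the $O(k^4)$ values of the other parameters. This gives $\rho_d(v_0)^{-2k}$ times $O(k^4)(1+Ck^{-1/(2d)})^{2k}=e^{o(k)}$.

**(b)** Now let $\nu$ count all cycles of $\sigma$, and let $h\le\min\{k,d\nu/2\}$ count all non-antipodal edge orbits. There are at most $\nu v$ orbits of pairs. So each triple $(v,\nu,h)$ contributes at most
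$$\frac{4^vv^{v-\nu}}{v!}\binom{\nu v}h\le(4e)^v\,v^{-\nu}\binom{\nu v}h.$$
If $h\le\nu$, then $v^{-\nu}\binom{\nu v}h\le e^\nu$. Otherwise put $x=2h/\nu\in(2,d]$. Then
$$v^{-\nu}\binom{\nu v}h\le\Big(\frac{2e\,v^{1-2/x}}x\Big)^h\le\Big(\frac{2e\,n^{1-2/d}}d\Big)^k.$$
Here we used that $n^{-2/x}/x$ increases for $x\le2\log n$, and that the last base exceeds $1$. Since $\nu\le v\le2k$, summing over the triples proves (b). ∎

### B.2 Proof of Lemma 2

**(a)** We bound the probability of violating each condition.

*Condition (G1).* By Lemma 3(b), the expected number of dense subgraphs with $j\le\eta_0N$ edges is at most $C^j(j/N)^{j/(4d)}$. For small $\eta_0$ this is at most $e^{-j}$. The sum over $j>L_1$ is at most $Ce^{-L_1}$.

*Condition (G2).* For a fixed set of $w$ vertices of $V$, the probability that exactly $i$ pairs leave it is
$$2^i\binom ki\binom{k-i}{(dw-i)/2}\Big/\binom{dv}{dw}.$$
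Let $\mathrm{Ent}$ be the binary entropy function. A union bound over sets of size $w$ and over $i<\gamma N$ gives
$$\exp\Big(-\big(\tfrac d2-1\big)\,v\,\mathrm{Ent}(w/v)+C\gamma\log(1/\gamma)N+o(N)\Big),$$
where $C$ depends only on $d$. For $\eta N\le w\le v-\eta N$ and small $\gamma$, this is at most $e^{-cN}$.

*Condition (G3).* Condition on $V$. Take a permutation with $\nu$ cycles that moves at least $\eta_0N/(2d)$ vertices, so that $v-\nu\ge\eta_0N/(4d)$. Suppose it sends at most $d\eta N$ edges of a simple $d$-regular graph to non-edges. Then that graph is a union of full orbits and at most $d\eta N$ arcs of orbits.

An arc is determined by its first and last pair, so the arcs can be chosen in at most $v^{4d\eta N}$ ways. The full orbits can be chosen in at most
$$2^v\sum_{h\le d\nu/2}\binom{v^2}h\le(2e)^vv^{d\nu/2}$$
ways. Each graph has conditional probability at most $C^vv^{-dv/2}$. Summing over permutations, the probability that $H$ is simple and violates (G3) is at most
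$$\sum_\nu C^v\,v^{4d\eta N-(d/2-1)(v-\nu)}\le e^{-N},$$
provided $4d\eta<\eta_0/(8d)$.

**(b)** Let an automorphism have moved set $U$. By Lemma 4, $H_U$ has no leaf, so each of its components contains a cycle. If $|H_U|\le2j$, then $H_U$ has at most $2j/g$ components.

Choosing a root in each component and then exploring, we see that there are at most $C^jN^{2j/g}$ possibilities for $H_U$. The automorphism is determined by its action on $H_U$, and there are again at most $C^jN^{2j/g}$ possibilities for this action. This proves the first bound.

For the second, suppose $U\ne\emptyset$, and let $H_U$ have $u$ vertices and $j$ edges. By (G3), $j\le d|U|\le\eta_0N$. Since there is no leaf, $2(j-u)\ge|U|\ge j/d$, so $H_U$ is dense. By (G1), $j\le L_1$. The first bound now gives $\mathsf{aut}(H)\le N^{O(L_1)}=e^{o(N)}$. ∎

## Appendix C. Auxiliary Results

**Lemma 3.** *Let $v\in\mathcal V$. Let $T$ be a graph on $[n]$ with $u$ vertices, $j$ edges and maximum degree at most $d$. The following bounds hold with $C$ depending only on $d$.*

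(a) $\mathbb P_v(T\subseteq H)\le C^jn^{-u}N^{u-j}=(C/\kappa)^j\prod_{x\in V(T)}(N/n)^{1-\deg_Tx/d}$.

(b) *The sum of these probabilities over all such $T$ with given $u$ and $j\ge1$ is at most $C^j(N/j)^{u-j}$.*

(c) *If $T$ is contained in a $d$-regular graph on $v$ vertices, then $\mathbb P_v(T\subseteq H)\le q_v(C\kappa)^{k-j}$.*

*Proof.* (a) We may assume $j\le k$. At most $d^{2j}$ partial matchings project bijectively onto $T$. In (6) we have $(v)_u/(n)_u\le(N/n)^u$. The product in the denominator consists of the $j$ largest factors of $(2k-1)!!\ge(2k/e)^k$, so it is at least $(2k/e)^j$.

(b) Since $2j/d\le u\le2j$, the number of graphs $T$ is at most $\binom nu\binom{u^2}j\le C^j(n/j)^uj^j$. Now apply (a).

(c) Put $i=k-j$ and $s=v-u\le2i/d$. At most $(d!)^v$ partial matchings project bijectively onto $T$. Moreover,
$$\frac{R_{u,j}(v)}{R_{v,k}(v)}=\binom{n-u}s(2i-1)!!\le\frac{n^s(2i)^i}{s!}\le e^{2i}n^s(dN)^{i-s}\le(C\kappa)^i.\qquad∎$$

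**Lemma 4.** *Let $J$ be a simple graph, and let $\sigma:V(J)\to[n]$ be injective with moved set $U$. Suppose that $x\notin U$ has exactly one neighbor $y$ in $U$. Then $\sigma(xy)\notin J$ and $xy\notin\sigma J$.*

*Proof.* By injectivity, $\sigma(y)$ is not a fixed vertex. So it lies in $U\setminus\{y\}$ or outside $V(J)$, and in either case it is not adjacent to $x$. If $xy=\sigma(xy')$ with $xy'\in J$, then $y'$ is a second neighbor of $x$ in $U$, which is impossible. ∎

We use the following Poisson limit of Bollobás [Bol80]. Consider the configuration model on $v\to\infty$ vertices, with all degrees at most $d$ and all but $o(v)$ of them equal to $d$. The number of cycles of length at most $g$ converges to a Poisson variable with mean $\mu=\sum_{i\le g}(d-1)^i/(2i)$, in distribution and in all factorial moments.

**Lemma 5.** *Let $\Gamma_0$ be a partial matching with $j$ pairs and no cycle of length at most $g$. Let $Z$ count the cycles of length at most $g$ in $\Gamma$.*

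(a) *If $v$ is positive and even and $4(j+gm)\le v\le n$, then $\mathbb E_v\big[\binom Zm\mid\Gamma_0\subseteq\Gamma\big]\le C^mm^{-cm}$.*

(b) *Uniformly over $j\le L$ and $v\in\mathcal V$, we have $\mathbb P_v(Z=0\mid\Gamma_0\subseteq\Gamma)=e^{-\mu}+o(1)$.*

*Proof.* Call a cycle short if its length is at most $g$. Condition on $V$ and on $\Gamma_0\subseteq\Gamma$.

(a) Any $i\le gm$ further pairs are all present with probability at most $v^{-i}$. There are at most $Cv^i$ potential short cycles with exactly $i\ge1$ new pairs. To see this, orient the cycle and choose the terminal point of each new pair. From that point there are boundedly many ways to follow $\Gamma_0$ to the initial point of the next new pair. It follows that for $m'\le m$, the expected number of sets of $m'$ vertex-disjoint short cycles is at most $C^{m'}/m'!$.

Each short cycle meets at most $C_1=C_1(d,g)$ short cycles, itself included. A set of $m$ short cycles has a maximal vertex-disjoint subfamily of size $m'\ge m/C_1$. Each such subfamily arises from at most $2^{C_1m'}$ sets. Therefore
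$$\mathbb E_v\Big[\binom Zm\Bigm|\Gamma_0\subseteq\Gamma\Big]\le\sum_{m/C_1\le m'\le m}\frac{C^{m'}}{m'!}\le C^mm^{-cm}.$$

(b) The pairs outside $\Gamma_0$ form a configuration model in which all but at most $2L=o(v)$ degrees equal $d$. They contain no short cycle with probability $e^{-\mu}+o(1)$. If a short cycle uses a pair of $\Gamma_0$, then one of the terminal points chosen in (a) lies on a vertex touched by $\Gamma_0$. The expected number of such cycles is therefore $O(j/v)=o(1)$. ∎
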